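# Product Unit Neural Networks with Constant Depth and VC Dimension Beyond W log W

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt showed that product unit networks of constant depth with $W$ weights can have VC dimension $\Omega(W\log W)$. We prove that this is not the largest possible order. Three hidden layers suffice for VC dimension $\Omega\big(W\log W\sqrt{\log\log W/\log\log\log W}\big)$, and each further pair of layers iterates the logarithm in the denominator once more. Hence, at constant depth, product unit networks exceed the upper bound that holds for threshold and piecewise polynomial networks. The bound for three hidden layers also holds for sigmoidal networks.

## 1 Introduction

A product unit, proposed by Durbin and Rumelhart [4], raises each input to an adjustable power and multiplies the results. The Vapnik-Chervonenkis (VC) dimension of a network of such units governs the number of examples needed to train it [1]. Schmitt [12, 13] constructed networks with two hidden layers of product and linear units, $W$ weights and $k$ nodes that have VC dimension $\Omega(W\log k)$, and he asked whether his bounds are tight. To our knowledge, no larger bound for constant depth has been published.

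The order $W\log W$ is a natural barrier. Threshold networks attain it [10, 11] and cannot exceed it [3]. Neither can networks of constant depth with a fixed piecewise polynomial activation function [2]. The quadratic lower bound of Koiran and Sontag [8] is obtained by reading many digits out of each weight, but this is done sequentially and uses unbounded depth.

We show that product units break this barrier at constant depth. With a single additional product unit in front of an architecture of Schmitt's type, we obtain VC dimension

$$\Omega\left(W\log k\,\sqrt{\frac{\log\log k}{\log\log\log k}}\right).$$

Larger constant depth replaces the denominator by any iterated logarithm. Our networks read a superlogarithmic number of digits out of one weight by evaluating a polynomial with very many sign changes.

The closest earlier work on such polynomials is due to Frijio [5], whose results refute, in particular, the real $\tau$-conjecture of Koiran [7]. He writes a truncated theta series with $2^m$ terms as a sum of products of sparse polynomials of total size $2^{O(m/(\log m)^{1/4})}$. We take three things from his paper: the use of this series, its description by messages between sites, and the idea of splitting each term of an expansion in a direction where its auxiliary degree is small. The case $h=1$ of our Lemma 3 is stronger than his stated bound, but it can also be extracted from his proof (see his estimate (5.1)). He credits related decompositions to other recent preprints, which we have not seen.

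Where Frijio iterates an identity for two directions, we give one matrix identity for any number of directions (Lemma 2). It makes our proof self-contained and yields the smaller formulas for $h\geq2$. Neural networks and the VC dimension are not considered in [5].

## 2 Product Unit Networks and VC Dimension

A *product unit* with weights $w_1,\dots,w_p$ computes $x_1^{w_1}\cdots x_p^{w_p}$. As in [12], a negative input is permitted only where the weight is an integer. A *linear unit* computes an affine function, and we count its constant term as a weight. Networks are feedforward and have one output node, whose value is compared with a fixed threshold to give a label in $\{0,1\}$. Hidden layers are numbered starting at the inputs. Each weight is either *adjustable* or *fixed*.

A network *shatters* a finite set of input vectors if every labeling of the set is produced by some choice of the adjustable weights. Its *VC dimension* is the largest cardinality of a shattered set. Declaring fixed weights adjustable cannot decrease it. The number $W$ always counts weights of both kinds.

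We write $\log$ for the binary logarithm and $\log^{(i)}$ for its $i$-th iterate. The depth parameter $h$ is a constant, and constants in asymptotic notation may depend on it.

## 3 Lower Bound Beyond W log W for Product Unit Networks

Our main result is the following.

**Theorem 1.** *For every $h\geq1$ there is a constant $c>0$ such that for all $n\geq1$ and all sufficiently large $k$ there is a network $\mathcal N$ with $n$ input nodes and at most $k$ hidden nodes in $2h+1$ layers, built as follows. The first hidden layer is a single product unit. It is followed by $h$ pairs of layers, each consisting of a layer of product units and a layer of linear units. The output node is a product unit. The network has $n$ adjustable and at most $k$ fixed weights, and its VC dimension is at least*

$$c\,n\log k\,\sqrt{\frac{\log\log k}{\log^{(h+2)}k}}\ .$$

The proof needs two lemmas. The first deforms a permutation matrix using one variable per coordinate, with a total degree that does not depend on the number of coordinates.

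**Lemma 2.** *Let $V=V_1\times\dots\times V_d$, where each $V_i$ is a group of the form $\mathbb Z_2^{\rho}$. Let $s\in V$ and $b\geq1$. There is a matrix $C_s(t)$ with rows and columns indexed by $V\times\{1,\dots,b\}$, whose entries are real polynomials in $t=(t_1,\dots,t_d)$ of total degree less than $2b$, with the following properties.*

*(a) The entry of $C_s(1,\dots,1)$ at $((v,p),(v',q))$ is $1$ if $v'=v+s$ and $q=p$, and is $0$ otherwise.*

*(b) For every coordinate $i$ there is a decomposition*

$$C_s(t)=B(t)+\sum_{v\in V}\sum_{\kappa=0}^{2b-2}t_i^{\lceil\kappa/2\rceil}\,\alpha_{v,\kappa}(t)\,\beta_{v,\kappa}(t)^{\top}.$$

*Here $B(t)$ vanishes at all positions $((v,p),(v',q))$ with $v_i\neq v_i'$. The vectors $\alpha_{v,\kappa}$ and $\beta_{v,\kappa}$ have polynomial entries and vanish outside $Q_v\times\{1,\dots,b\}$, where $Q_v=\prod_{j=1}^d\{v_j,v_j+s_j\}$. Each term of the double sum has total degree less than $3b$.*

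*Proof.* We begin with $b\times b$ matrices in one variable $\tau$. Define

$$\pi_e(z)=\frac1{(e!)^2}\prod_{a=0}^{e-1}(a^2-z^2),\qquad c_z(\tau)=\sum_{e=0}^{b-1}\pi_e(z)\,\tau^e .$$

For integers $z$ with $|z|<b$ we have $c_z=c_{-z}$ and $\deg c_z\leq|z|$. Moreover, $c_0=1$. For $0<z<b$,

$$c_z(1)=\sum_{e=0}^{z}(-1)^e\binom ze\binom{z+e-1}{z-1}=0,$$

because the sum is a $z$-th finite difference of a polynomial in $e$ of degree $z-1$.

Let $T(\tau)$ be the matrix with entries $c_{p-q}(\tau)$. Since $\pi_e(p-q)$ has degree $2e$ in $p$, the power $p^\kappa$ occurs only together with powers $\tau^e$ where $e\geq\kappa/2$. Collecting powers of $p$ gives

$$T(\tau)=\sum_{\kappa=0}^{2b-2}\tau^{\lceil\kappa/2\rceil}f_\kappa\,g_\kappa(\tau)^\top, \tag{1}$$

where $f_\kappa=(p^\kappa)_{p=1}^b$, the vector $g_\kappa$ has polynomial entries, and every term has degree less than $b$.

Let $D$ be the matrix with ones directly below the diagonal and zeros elsewhere, and put

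$$L(\tau)=I+2\sum_{z=1}^{b-1}c_z(\tau)D^z .$$

Then $L(1)=I$ and $L+L^\top=2T$.

Next, let $Y_i$ be the permutation matrix on $V$ that adds $s_i$ to coordinate $i$. The $Y_i$ are commuting symmetric involutions, so the matrices $P_i=(I+Y_i)/2$ are commuting projections. Set

$$F_i=P_i\otimes L(t_i)+(I-P_i)\otimes I,\qquad G_i=P_i\otimes I-(I-P_i)\otimes L(t_i)^\top,$$

$$C_s(t)=F_1\cdots F_d\;G_1\cdots G_d .$$

Each $F_i$ has the form $\sum_z H_z(t)\otimes D^z$, where the entries of $H_z$ have total degree at most $z$. This form is preserved by multiplication, and $D^b=0$. Hence every product of the $F_i$ has degree less than $b$. The same holds for the $G_i$, with $D^\top$ in place of $D$. Thus $C_s$ has degree less than $2b$. At $t_i=1$ we have $F_i=I$ and $G_i=Y_i\otimes I$, which proves (a).

The $F_j$ commute with one another, and so do the $G_j$. Therefore $C_s=F'(F_iG_i)G'$, where $F'$ and $G'$ are the products over $j\neq i$. The middle factor is

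$$F_iG_i=P_i\otimes L(t_i)-(I-P_i)\otimes L(t_i)^\top=I\otimes\frac{L(t_i)-L(t_i)^\top}2+Y_i\otimes T(t_i).$$

Let $B$ be the contribution of the first term on the right. It connects only indices that agree in coordinate $i$, since $F'$ and $G'$ act on $V$ only through the $Y_j$ with $j\neq i$.

In the second term, insert (1) and $Y_i=\sum_v\delta_v(Y_i\delta_v)^\top$, where the $\delta_v$ are the unit vectors. This gives the double sum in (b) with

$$\alpha_{v,\kappa}=F'(\delta_v\otimes f_\kappa),\qquad \beta_{v,\kappa}=G'^{\top}\big(Y_i\delta_v\otimes g_\kappa(t_i)\big).$$

The supports are as claimed because every $Y_j$ preserves $Q_v$. The degree bound follows because $F'$, $G'$ and the terms of (1) each have degree less than $b$. □

The second lemma concerns the truncated theta series

$$\Theta_N(X)=\sum_{a=0}^{N-1}(-1)^a\,16^{-a^2}X^a .$$

A *formula of height* $0$ is a sum of terms $\lambda X^a$, with $\lambda$ real and $a$ a nonnegative integer. A *formula of height* $l\geq1$ is a sum of products of formulas of height $l-1$. The *size* of a formula is the total number of occurrences of terms $\lambda X^a$ in it. A scalar factor can be absorbed into a formula without changing its height or size.

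**Lemma 3.** *Let $h\geq1$. For every sufficiently large $m$ there are $N\geq2^m$ and $r\leq2\log m$ such that $\Theta_N$ has a formula of height $h$ and size*

$$2^{O\left(m\sqrt{\log^{(h+1)}m/\log m}\right)}$$

*in which each outermost product has $r$ factors.*

*Proof.* For $l=1,\dots,h$ put

$$\rho_l=\lceil\log^{(h+2-l)}m\rceil,\qquad r_l=2^{\rho_l},\qquad d_l=\left\lfloor\frac{\log m}{4h\rho_l}\right\rfloor .$$

For large $m$ we have $r_l\leq2\log m$, $r_h\geq\log m$, and $r_{l-1}\geq\rho_l/2$ for $l\geq2$. Consequently,

$$d_l\,r_1\cdots r_{l-1}\geq\frac{\log m}{16h\rho_1}\qquad(l=1,\dots,h). \tag{2}$$

Let $V$ be the product group that has, for each $l$, exactly $d_l$ coordinates with values in $\mathbb Z_2^{\rho_l}$. We call these the coordinates of *type* $l$, and we call the elements of $V$ *sites*. There are $d\leq\log m$ coordinates and $K=|V|\leq m^{1/4}$ sites. Fix a numbering $v\mapsto\hat v\in\{0,\dots,K-1\}$ of the sites.

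*Step 1: Messages.* This step follows [5, Section 2]. Let $R=2^{\lceil m/K^2\rceil}$ and $N=R^{K^2}$, so that $2^m\leq N\leq2^{2m}$. A *digit polynomial* is a polynomial of degree less than $K$ with coefficients in $\{0,\dots,R-1\}$. Every integer $0\leq a<N$ has a unique representation

$$a=\phi(R^K),\qquad \phi=\sum_{v\in V}R^{\hat v}\phi_v,$$

with digit polynomials $\phi_v$. By Lagrange interpolation of $\phi^2$ there are real numbers $\lambda_z$, independent of $a$, such that

$$a^2=\sum_{z=0}^{2K-1}\lambda_z\,\phi(z)^2 .$$

Let each site $v$ send to each site $v'$, itself included, the two numbers $\phi_v(\hat v')$ and $\phi_v(\hat v'+K)$. Both are less than $R(2K)^K$, so a message is a string of $\mu=2\log(R(2K)^K)$ bits.

For arbitrary lists $y$ of outgoing and $y'$ of incoming messages at $v$, define $A_v(y,y')$ as follows. It is $0$ if $y$ does not arise from a digit polynomial. Otherwise $y$ determines that polynomial $\phi_v$, and

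$$A_v(y,y')=(-X)^{R^{\hat v}\phi_v(R^K)}\;16^{-\lambda_{\hat v}H_1^2-\lambda_{\hat v+K}H_2^2}.$$

Here $H_1$ is the sum, over all $v'$, of $R^{\hat v'}$ times the first number received from $v'$. The number $H_2$ is formed in the same way from the second numbers. If all messages arise from digit polynomials, then $H_1=\phi(\hat v)$ and $H_2=\phi(\hat v+K)$. Summing over all values of the $K^2$ messages, we therefore have

$$\Theta_N(X)=\sum\ \prod_{v\in V}A_v(y_v,y'_v). \tag{3}$$

*Step 2: Exterior algebra.* Let $b=2\mu$ and $M=K^2b$. Then $M=O(m+K^3\log K)=O(m)$. We work in the exterior algebra over $\mathbb R[X,t_1,\dots,t_d]$ with the $2M$ anticommuting generators

$$\xi_{v,s,p},\ \zeta_{v,s,p}\qquad(v,s\in V,\ 1\leq p\leq b).$$

A generator is *located* at its first index $v$. Elements of even degree in the generators commute with everything. For quadratic forms in the generators, the exponential series is finite and $\exp(\omega+\omega')=\exp(\omega)\exp(\omega')$. For linear forms $\alpha,\beta$ we have $\exp(\alpha\beta)=1+\alpha\beta$.

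For a set $Z$ of sites, let $\int_Z$ denote the coefficient of the product of all generators located in $Z$, taken in some fixed order. (This is the Berezin integral.) If $Z$ is the disjoint union of $Z_1,\dots,Z_r$ and $\psi_j$ involves only generators located in $Z_j$, then

$$\int_Z\psi_1\cdots\psi_r=\pm\prod_{j=1}^r\int_{Z_j}\psi_j, \tag{4}$$

where the sign depends only on the chosen orders.

To bit $e$ of the message from $v$ to $v+s$ we assign the four generators

$$\xi=\xi_{v,s,2e-1},\quad \xi'=\xi_{v,s,2e},\quad \zeta=\zeta_{v+s,s,2e-1},\quad \zeta'=\zeta_{v+s,s,2e}.$$

For $\int_V$ we use the product of the blocks $\xi\zeta\xi'\zeta'$ over all bits. Multiply $A_v(y,y')$ by $\xi\xi'$ for each bit of $y$ equal to $1$, and by $\zeta'\zeta$ for each bit of $y'$ equal to $1$. Let $\mathcal A_v$ be the sum of the results over all $y,y'$. This is an even element involving only generators located at $v$.

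Using the matrices of Lemma 2, define

$$\omega(t)=\sum_{s\in V}\ \sum_{(v,p),(v',q)}C_s(t)_{(v,p),(v',q)}\ \xi_{v,s,p}\,\zeta_{v',s,q}.$$

Write $\mathbf 1=(1,\dots,1)$. By Lemma 2(a), $\exp\omega(\mathbf 1)$ is the product of $(1+\xi\zeta)(1+\xi'\zeta')$ over all bits. For $\epsilon,\epsilon'\in\{0,1\}$, the coefficient of $\xi\zeta\xi'\zeta'$ in

$$(\xi\xi')^{\epsilon}(\zeta'\zeta)^{\epsilon'}(1+\xi\zeta)(1+\xi'\zeta')$$

is $1$ if $\epsilon=\epsilon'$ and $0$ otherwise. So this factor forces the bit received to equal the bit sent, and (3) becomes

$$\Theta_N(X)=\int_V\exp(\omega(\mathbf 1))\prod_{v\in V}\mathcal A_v . \tag{5}$$

*Step 3: Truncation.* Consider a tuple $\mathbf i=(i_1,\dots,i_h)$, where $i_l$ is a coordinate of type $l$. A *cell of level* $l$ is the set of all sites with prescribed values in the coordinates $i_1,\dots,i_l$. The cells form a tree with root $V$, in which each cell of level $l-1$ has $r_l$ children. The cells of level $h$ are its *leaves*.

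Assign each term of $\omega(t)$ to the smallest cell containing both $v$ and $v'$. This gives $\omega=\sum_Z\omega_Z$.

Let $Z$ be a cell of level $l-1$. In every term of $\omega_Z$ the two sites differ in coordinate $i_l$. Apply Lemma 2(b) with $i=i_l$. The matrices $B$ contribute nothing to $\omega_Z$. Split each vector $\alpha_{v,\kappa}$ and $\beta_{v,\kappa}$ into its restrictions to the leaves, and keep those pairs of leaves whose smallest common cell is $Z$. We obtain

$$\omega_Z=\sum_{\gamma\in\Gamma_Z}t_{i_l}^{\lceil\kappa(\gamma)/2\rceil}\alpha_\gamma\beta_\gamma ,$$

where each $\alpha_\gamma$ and each $\beta_\gamma$ is a linear form in the generators of a single leaf in $Z$, with coefficients in $\mathbb R[t]$.

For each of the $K$ values of $s$, at most $2^hK/(r_1\cdots r_{l-1})$ sites $v$ satisfy $Q_v\cap Z\neq\emptyset$. Each $Q_v$ meets at most $2^h$ leaves. Hence every value of $\kappa$ is taken by at most

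$$S_l=\frac{8^hK^2}{r_1\cdots r_{l-1}}$$

indices $\gamma\in\Gamma_Z$. Now

$$\exp\omega_Z=\sum_{J\subseteq\Gamma_Z}\ \prod_{\gamma\in J}t_{i_l}^{\lceil\kappa(\gamma)/2\rceil}\alpha_\gamma\beta_\gamma .$$

Let $E_Z(t)$ be the part of this sum formed by the sets $J$ with

$$\sum_{\gamma\in J}\lceil\kappa(\gamma)/2\rceil\leq\Delta_l,\qquad\text{where }\Delta_l=\frac{2bM}{d_l}.$$

For every $x>0$, the number of these sets is at most

$$e^{x\Delta_l}\prod_{\kappa\geq0}\big(1+e^{-x\kappa/2}\big)^{S_l}\leq\exp\big(x\Delta_l+S_l(1+2/x)\big).$$

Choose $x=\sqrt{2S_l/\Delta_l}$ and call the resulting bound $U_l$. From $K^2b=M$ and (2) we get $S_l\Delta_l=O(m^2\rho_1/\log m)$. Also $S_l=O(\sqrt m)$. Therefore

$$\ln U_l=S_l+2\sqrt{2S_l\Delta_l}=O\big(m\sqrt{\rho_1/\log m}\big). \tag{6}$$

For a leaf $Z$ put $E_Z=\exp\omega_Z$. Let $E_{\mathbf i}(t)$ be the product of the $E_Z(t)$ over all cells of the tree.

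**Claim 4.** *The element $\exp\omega(\mathbf 1)$ is a real linear combination of $2^{O(\log^2m)}$ elements of the form $E_{\mathbf i}(t^*)$ with $t^*\in\mathbb R^d$.*

To see this, write $\exp\omega(t)=\sum_\nu t^\nu\Omega_\nu$, so that $\exp\omega(\mathbf 1)=\sum_\nu\Omega_\nu$. A product of more than $M$ quadratic forms in the generators vanishes. Hence $\exp\omega(t)$ has total degree at most $2bM$ in $t$, and each $E_{\mathbf i}(t)$ has total degree at most $3bM$.

For each exponent $\nu$ that occurs and each $l$, averaging gives a coordinate $i_l$ of type $l$ with $\nu_{i_l}\leq2bM/d_l=\Delta_l$. For this tuple $\mathbf i$, every discarded term is divisible by a power of some $t_{i_l}$ with exponent greater than $\nu_{i_l}$. So $\Omega_\nu$ is also the coefficient of $t^\nu$ in $E_{\mathbf i}(t)$. By interpolation, it is a real linear combination of the values of $E_{\mathbf i}$ on the grid $\{0,\dots,3bM\}^d$. There are at most $d^h(3bM+1)^d=2^{O(\log^2m)}$ pairs of a tuple and a grid point. This proves Claim 4.

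*Step 4: The formula.* Fix $\mathbf i$ and $t^*$, and abbreviate $E_Z=E_Z(t^*)$. Define even elements by

$$\Phi_Z=E_Z\prod_{v\in Z}\mathcal A_v\ \text{ for a leaf } Z,\qquad \Phi_Z=E_Z\prod_{Z'\text{ child of }Z}\Phi_{Z'}\ \text{ otherwise}.$$

A *word in* $Z$ is a real multiple of a possibly empty product of real linear forms, each in the generators of a single leaf in $Z$. We show by downward induction on the level $l$ of $Z$ that, for every word $\psi$ in $Z$, the polynomial $\int_Z\psi\,\Phi_Z$ has a formula of height $h-l$ and size at most

$$2^{2m/\log m}\prod_{j=l+1}^{h}r_jU_j . \tag{7}$$

A leaf has at most $K/r_h$ sites, and each $\mathcal A_v$ involves at most $R^K$ powers of $X$. For a leaf, the polynomial thus has at most $N^{1/r_h}\leq2^{2m/\log m}$ terms.

For a cell of level $l-1$, the element $\psi E_Z$ is a sum of at most $U_l$ words. Reordering the linear forms in a word changes only its sign. So each of these words can be written as $\psi_1\cdots\psi_{r_l}$, with $\psi_j$ a word in the $j$-th child $Z_j$. Since the $\Phi_{Z_j}$ are even, (4) shows that this word contributes

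$$\pm\prod_{j=1}^{r_l}\int_{Z_j}\psi_j\,\Phi_{Z_j}.$$

The induction hypothesis applies to each factor, and (7) follows.

At the root we have $\Phi_V=E_{\mathbf i}(t^*)\prod_v\mathcal A_v$. By (5) and Claim 4, $\Theta_N$ is a linear combination of $2^{O(\log^2m)}$ polynomials of the form $\int_V\Phi_V$. Merging their outermost sums gives one formula of height $h$, whose outermost products have $r=r_1$ factors. The size bound follows from (6), (7) and $\rho_1=\lceil\log^{(h+1)}m\rceil$. □

We can now construct the network. Storing labels as digits of weights is a standard device [2, 8]. So is the extraction of a product from a smooth function by finite differences (see, e.g., [9]).

*Proof (Theorem 1).* For a small constant $c_0>0$, to be fixed below, let

$$\ell=\left\lfloor c_0\log k\,\sqrt{\frac{\log\log k}{\log^{(h+2)}k}}\right\rfloor,\qquad m=3\ell .$$

Lemma 3 gives a formula

$$\Theta_N=\sum_{p}Q_{p,1}\cdots Q_{p,r}$$

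of some size $\Sigma$, in which the $Q_{p,j}$ have height $h-1$.

The first hidden unit computes $u=x_1^{w_1}\cdots x_n^{w_n}$. Its weights are the only adjustable ones. The second layer has a product unit computing $u^a$ for each term $\lambda X^a$ of the formula. The layers up to number $2h$ follow the sums and products of the formula, with exponents $1$ in the products, so that layer $2h$ supplies the summands of the $Q_{p,j}(u)$. For every $p$ and every nonempty $J\subseteq\{1,\dots,r\}$, layer $2h+1$ has a linear unit computing

$$z_{p,J}=1+\eta\sum_{j\in J}Q_{p,j}(u),$$

where $\eta>0$ is a constant. The output node computes

$$\Pi(u)=\prod_{p,J}z_{p,J}^{\,(-1)^{|J|+1}},$$

and the label is $1$ if and only if $\Pi(u)\geq1$.

The numbers of hidden nodes and of fixed weights are $O(2^r\Sigma)=O(m^2\Sigma)$. For large $k$ we have $\log k\leq m\leq\log^2k$, and therefore

$$m\sqrt{\log^{(h+1)}m/\log m}\leq3\sqrt2\,c_0\log k .$$

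Thus both numbers are at most $k$ if $c_0$ is small enough.

For $1\leq i\leq n$ and $0\leq e<\ell$, let $x^{(i,e)}$ be the input vector with $256^{8^{-e}}$ in component $i$ and $1$ in all other components. We show that these $n\ell$ vectors are shattered. Given a labeling, let $\epsilon_{i,e}=0$ if $x^{(i,e)}$ has label $1$, and let $\epsilon_{i,e}=1$ otherwise. Choose

$$w_i=\sum_{e=0}^{\ell-1}\epsilon_{i,e}\,8^e .$$

On input $x^{(i,e)}$ the first unit outputs $u=256^y$ with $y=w_i8^{-e}$. We can write $y=a+\delta$, where $0\leq\delta<1/7$ and $a$ is an integer with $0\leq a<8^\ell\leq N$ and $a\equiv\epsilon_{i,e}\pmod 2$. Then

$$\Theta_N(u)=(-1)^a\,16^{y^2-\delta^2}\sum_{g=-a}^{N-1-a}(-1)^g\,16^{-(g^2-2g\delta)} .$$

The term with $g=0$ equals $1$. Since $g^2-2g\delta\geq|g|/2$, the absolute values of the other terms add up to at most $2\sum_{g\geq1}4^{-g}=2/3$. Hence $\Theta_N(u)$ is positive if the prescribed label is $1$, and negative otherwise.

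It remains to choose $\eta$. By inclusion and exclusion, the sum

$$\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\Big(\sum_{j\in J}q_j\Big)^{\nu}$$

is $0$ for $0\leq\nu<r$ and is $r!\,q_1\cdots q_r$ for $\nu=r$. For any function $f$ that is smooth near $z_0$, Taylor's theorem therefore gives

$$\sum_{J}(-1)^{r-|J|}f\Big(z_0+\eta\sum_{j\in J}q_j\Big)=f^{(r)}(z_0)\,\eta^r\,q_1\cdots q_r+O(\eta^{r+1}) \tag{8}$$

as $\eta\to0$. Taking $f=\ln$ and $z_0=1$, we obtain

$$\ln\Pi(u)=(r-1)!\,\eta^r\,\Theta_N(u)+O(\eta^{r+1}).$$

Only finitely many values of $u$ arise from the chosen inputs and their labelings. We fix $\eta$ so small that, for all of these values, every $z_{p,J}$ is positive and $\ln\Pi(u)$ has the sign of $\Theta_N(u)$. The network then produces every labeling, and its VC dimension is at least $n\ell$. □

For $n\geq k$ the network has at most $2n$ weights in total. This gives the bound in the form used in [12].

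**Corollary 5.** *Let $h\geq1$, let $k$ be sufficiently large, and let $W\geq2k$. There is a network of product and linear units with at most $W$ weights and at most $k$ hidden nodes in $2h+1$ layers that has VC dimension*

$$\Omega\left(W\log k\,\sqrt{\frac{\log\log k}{\log^{(h+2)}k}}\right).$$

*In particular, three hidden layers suffice for VC dimension $\Omega\big(W\log W\sqrt{\log\log W/\log\log\log W}\big)$.*

## 4 Lower Bound for Sigmoidal Networks

The construction uses only finitely many inputs and weight settings, so it tolerates approximation. It therefore carries over to units with the standard activation function $\sigma(z)=1/(1+e^{-z})$.

**Theorem 6.** *There are networks with at most $W$ weights, three hidden layers of standard sigmoidal units and a linear output node that have VC dimension $\Omega\big(W\log W\sqrt{\log\log W/\log\log\log W}\big)$.*

*Proof.* Take the construction for $h=1$ and replace each input vector by its componentwise natural logarithm. Then $z=w\cdot x$ equals $\ln u$. Since $\sigma$ is not a polynomial, there is some $z_0$ with $\sigma^{(r)}(z_0)\neq0$. By (8), for small $\eta$ a fixed linear combination of the values

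$$\sigma\Big(z_0+\eta\sum_{j\in J}Q_{p,j}(e^z)\Big)$$

is nonzero and has the sign of $\Theta_N(e^z)$ at all the finitely many relevant $z$. This specifies the third hidden layer and the output node, which has threshold $0$.

In the second layer, replace each $e^{az}$ by $e^{\Lambda}\sigma(az-\Lambda)$, which converges to it as $\Lambda\to\infty$. In the first layer, replace $z$ by $(4\sigma(\varepsilon z)-2)/\varepsilon$, which converges to it as $\varepsilon\to0$. The affine maps outside $\sigma$ are absorbed into the weights of the next layer. If we first choose $\Lambda$ large and then $\varepsilon$ small, all relevant signs are preserved.

The network has $n+O(k)$ weights and shatters $n\ell$ points. Taking $n=k$ to be a suitable constant fraction of $W$ proves the theorem. □

## 5 Conclusions

We have shown that the VC dimension of constant depth product unit networks is not $O(W\log W)$. It can exceed this order by a factor of $(\log\log W)^{1/2-o(1)}$, already with three hidden layers. The same factor enters the lower bounds on the number of examples needed for distribution-free learning. The gain is asymptotic and relies on very large exponents and on weights of high precision.

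Our networks have one hidden layer more than those of [12], although this layer is a single node. Whether product unit networks with one or two hidden layers can exceed $W\log W$ remains open. A wide gap also remains to the general upper bound $O(W^2k^2)$ of [6, 13]. In particular, we do not know whether any constant depth allows VC dimension $W(\log W)^{1+\varepsilon}$ for some $\varepsilon>0$.

## References

1. M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, Cambridge, 1999.
2. P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.
3. E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.
4. R. Durbin and D. Rumelhart. Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142, 1989.
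5. D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731, 2026.
6. M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.
7. P. Koiran. Shallow circuits with high-powered inputs. In *Proceedings of Innovations in Computer Science*, pages 309–320. Tsinghua University Press, 2011.
8. P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.
9. H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 168:1223–1247, 2017.
10. W. Maass. Neural nets with super-linear VC-dimension. *Neural Computation*, 6:877–884, 1994.
11. A. Sakurai. Tighter bounds of the VC-dimension of three layer networks. In *Proceedings of the World Congress on Neural Networks*, volume 3, pages 540–543. Erlbaum, Hillsdale, NJ, 1993.
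12. M. Schmitt. Product unit neural networks with constant depth and superlinear VC dimension. In *Proceedings of the International Conference on Artificial Neural Networks ICANN 2001*. Springer, Berlin, 2001.
13. M. Schmitt. On the complexity of computing and learning with multiplicative neural networks. *Neural Computation*, 14:241–301, 2002.
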